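\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ru}{R^{\mathrm{under}}}
\newcommand{\Ro}{R^{\mathrm{over}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Tight Robustness Bounds for Thompson Sampling\\ with a Misspecified Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regret Thompson sampling (TS) can incur when its prior is misspecified. Suppose there are $K$ arms and $T$ rounds, and the prior gives probability $p$ to the true model. We prove that the worst-case regret is, up to universal constants,
\[
\min\Big\{(1-p)T,\ \sqrt{(1-p)T\,\big(1/p+K\ln(2/p)\big)}\Big\}.
\]
This settles two conjectures of Liu and Li (2016), who analyzed two arms and two models under a smoothness assumption. The earlier bounds for general model classes grew like $1/p$ rather than $1/\sqrt p$. Our analysis also applies to linear and contextual bandits. We then consider mixture priors. If the true prior is a component of weight $p$, the regret is at most $3.1\sqrt{KT/p}$, which is again tight. Finally, we find the worst-case regret when the two priors are close in R\'enyi divergence of order $\alpha$. The $\sqrt T$ rate is preserved for $\alpha>2$ and lost for $1<\alpha<2$.
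\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and tries to collect nearly as much reward as the best arm would give. A widely used method is Thompson sampling (TS), which draws a model from the current posterior and pulls the arm that is best for that model \citep{thompson}.

This paper concerns the dependence of TS on its prior. When the true model is drawn from that prior, the expected regret is $O(\sqrt{KT})$ \citep{bubeckliu}. A user, however, can rarely promise more than that the prior gives some weight $p$ to the truth. Since regret is non-negative, the Bayesian guarantee then implies a bound of $O(\sqrt{KT}/p)$. We ask what the correct dependence on $p$ is.

\citet{liuli} raised this question. For two arms, they proved lower bounds of order $\sqrt{T/p}$ for small $p$ and $\sqrt{(1-p)T}$ for $p$ near one. Their upper bounds, $O(s\sqrt{T/p})$ and $O(s^4\sqrt{(1-p)T})$, require that there be only two models, with likelihood ratios in $[1/s,s]$. They conjectured that the dependence on $s$ can be removed, and that their lower bounds can be matched for general model classes.

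We prove both conjectures and also determine the dependence on the number of arms. For $p\le1/2$ and large $T$, the worst-case regret has order $\sqrt{T/p}+\sqrt{KT\ln(1/p)}$. Thus, the polynomial cost of a poor prior does not grow with $K$. The same additive term $\sqrt{T/p}$ appears in our bounds for linear and contextual bandits. All of these results are for the unmodified algorithm.

Our starting point is the analysis of mixture priors for active learning by \citet{cuong}. They treat the true prior as one component of the prior in use, so that a component of weight $p$ has at most $1/p$ times the expected cost of the mixture. We use this decomposition in every round and follow the posterior weight of the true component. That weight is a lower bound on the probability that TS pulls the best arm. Consequently, whenever the remaining component undervalues the best arm, it loses weight at a rate that we can bound.

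We also treat true priors that are not point masses. For an arbitrary component of weight $p\le 1/2$, we show that the worst-case regret has order $\min\{T,\sqrt{KT/p}\}$. From this we derive tight bounds in terms of the R\'enyi divergence between the priors.

\medskip\noindent{\bf Related Works:}
The classical frequentist analyses of TS use particular priors under which the arms are independent \citep{kaufmann,agrawal}. For priors with an atom at the true model, \citet{gopalan} obtained logarithmic bounds with instance-dependent constants, and \citet{leike} proved asymptotic optimality in general environments. Neither gives the worst-case dependence on $p$. \citet{zhang} exhibited $N$ equally likely models on which TS has linear regret up to time $N$, and avoided this by adding an optimistic term to the posterior. Tempered posteriors have also been analyzed \citep{jaiswal}.

Bayesian analyses assume that the prior is correct. They include bounds for arbitrary priors \citep{russo14,russo16,bubeckliu,ls19,bubecksellke}, bounds for mixture priors \citep{hong}, and a recent competitive bound on the number of suboptimal pulls \citep{sellkevaliant}. \citet{russo14} transferred Bayesian bounds to a different true prior at the cost of the largest density ratio, which is the factor $1/p$ above. \citet{simchowitz} showed that a perturbation of size $\epsilon$ in total variation changes the reward of TS by $O(\epsilon T^2)$. \citet{cai} bounded the regret per round with an additive Kullback--Leibler term that need not vanish. These last two results address small perturbations, whereas our priors may be far apart.

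Several of our tools are known. The martingale property of the inverse posterior weight was used by \citet{liuli}. Square roots of marginal likelihood ratios on pieces of the model space were used by \citet{walker} to prove posterior consistency, and square-root potentials appear in the Bayesian analyses of \citet{ls19} and \citet{bubecksellke}. Our lower bounds use the standard change of measure \citep{auer,garivier} on instances like those of \citet{lattimore15}.

\section{Preliminaries}

There are $K\ge2$ arms and a standard Borel space $\Theta$ of models. Under model $\theta$, arm $a$ gives independent rewards in $[0,1]$ with mean $\mu_\theta(a)$ and density $\ell_\theta(a,\cdot)$. The densities are jointly measurable and are taken with respect to a common $\sigma$-finite measure. Let $a(\theta)$ be an arm of largest mean, chosen by a fixed measurable rule, and let $\Theta_b=\{\theta:a(\theta)=b\}$.

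The true model $\theta$ is drawn from a \emph{true prior} $P_0$, while TS uses a prior $P_1$. We assume $P_0\ll P_1$. In round $t$, the history is $H_t=(A_1,Y_1,\dots,A_{t-1},Y_{t-1})$. TS draws $\theta_t$ from the posterior of $P_1$ given $H_t$, pulls $A_t=a(\theta_t)$, and observes the reward $Y_t$. On the null set of histories where the posterior is undefined, it draws from $P_1$. Its regret is
\[
R_T(P_0,P_1)=\E\sum_{t=1}^T\big(\mu_\theta(a(\theta))-\mu_\theta(A_t)\big).
\]
When $P_0$ is the point mass $\delta_{\theta^*}$, this is the frequentist regret, which we write as $R_T(\theta^*,P_1)$. In general, $R_T(P_0,P_1)=\int R_T(\theta,P_1)\,P_0(d\theta)$.

We call $P_0$ a \emph{component of weight} $p\in(0,1]$ of $P_1$ if $P_1\ge pP_0$ as measures. Equivalently, $P_1=pP_0+(1-p)Q$ for some distribution $Q$.

Since $\mu_{\theta_t}(A_t)\ge\mu_{\theta_t}(a(\theta))$, we have
\begin{equation}\label{eq:split}
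R_T(P_0,P_1)\le\Ru+\Ro,
\end{equation}
where
\[
\Ru=\E\sum_{t=1}^T\big(\mu_\theta(a(\theta))-\mu_{\theta_t}(a(\theta))\big),\qquad
\Ro=\E\sum_{t=1}^T\big(\mu_{\theta_t}(A_t)-\mu_\theta(A_t)\big).
\]
The first term measures how much the samples undervalue the best arm, and the second how much they overvalue the pulled arm. This is a variant of the decomposition of \citet{zhang}.

\section{Robustness: Fixed True Model}

We first consider the problem of Liu and Li, in which the true model $\theta^*$ is fixed and has prior probability $p=P_1(\{\theta^*\})>0$. Nothing is assumed about the rest of the prior.

\subsection{The Upper Bound}

Our main result is the following theorem, which is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For any model class, any prior $P_1$, and any true model $\theta^*$ of prior probability $p>0$, we have $R_T(\theta^*,P_1)\le(1-p)T$ and
\[
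R_T(\theta^*,P_1)\le\sqrt{\frac{2(1-p)T}{p}}+2\sqrt{(1-p)KT\ln\Big(1+\frac1{\sqrt p}\Big)}.
\]
In particular, if $K=2$, then $R_T(\theta^*,P_1)\le4\sqrt{(1-p)T/p}$.
\end{theorem}

The last bound is $O(\sqrt{T/p})$ for all $p$ and $O(\sqrt{(1-p)T})$ for $p\ge1/2$. It holds for any number of models and without a smoothness assumption, so it proves both conjectures of \citet{liuli}.

The two terms of the general bound correspond to those of \eqref{eq:split}. We control $\Ru$ with the square root of the posterior odds against $\theta^*$. To control $\Ro$, we group the other models by their best arm and use one potential for each group. This potential behaves like a square root when the odds of the group are small and like a logarithm when they are large.

\medskip\noindent{\bf Application to Linear Bandits:}
Liu and Li also asked how robust TS is when the model class has linear structure. Our bound on $\Ru$ does not involve $K$, and standard confidence sets bound $\Ro$ with only a logarithmic dependence on $1/p$. Appendix~\ref{app:linear} combines these facts as follows.

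\begin{corollary}\label{cor:linear}
Suppose $\mu_\theta(a)=\langle v_\theta,\phi_a\rangle$, where all $v_\theta$ and $\phi_a$ lie in the unit ball of $\mathbb R^d$. Let $D=d\ln(1+T/d)$. For any number of arms and any true model $\theta^*$ of prior probability $p>0$,
\[
R_T(\theta^*,P_1)\le\sqrt{2T/p}+\Big(2+\sqrt{D+2\ln(T/p)}\Big)\sqrt{2DT}+2 .
\]
\end{corollary}

\noindent{\bf Application to Contextual Bandits:}
Suppose a context $c_t$ is revealed before round $t$. It may depend arbitrarily on the earlier contexts, arms and rewards. The reward densities, their means, and the best arm $a(\theta,c_t)$ all depend on the context. TS updates its posterior with the reward likelihoods and pulls $a(\theta_t,c_t)$, and regret is measured against $a(\theta^*,c_t)$. Appendix~\ref{app:context} proves the following bound.

\begin{corollary}\label{cor:context}
In a contextual bandit with $K$ arms and $N$ models, for any true model $\theta^*$ of prior probability $p>0$,
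\[
R_T(\theta^*,P_1)\le\sqrt{2T/p}+\sqrt{eKT(2+\ln N)\ln(e/p)}.
\]
\end{corollary}

With a uniform prior, the regret is $O(\sqrt{NT}+\sqrt{KT}\ln N)$. For two arms, a phase of linear regret therefore cannot last longer than order $N$, which is its length in the example of \citet{zhang}.

\subsection{The Lower Bound}

Theorem~\ref{thm:upper} is tight in all three parameters at once. Let $W(K,T,p)$ be the supremum of $R_T(\theta^*,P_1)$ over all $K$-armed model classes, priors $P_1$, and models $\theta^*$ of prior probability $p$. Define
\[
B(K,T,p)=\min\Big\{(1-p)T,\ \sqrt{(1-p)T\big(1/p+K\ln(2/p)\big)}\Big\}.
\]

\begin{theorem}\label{thm:tight}
For all $K\ge2$, $T\ge1$ and $p\in(0,1)$,
\[
\tfrac1{50}\,B(K,T,p)\le W(K,T,p)\le\tfrac52\,B(K,T,p).
\]
The lower bound holds already for Bernoulli rewards and at most $K$ models.
\end{theorem}

The constructions are in Appendix~\ref{app:tight}.

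\subsection{Discussions}

For $p\le1/2$, the two terms in the rate are comparable when $p$ has order $1/(K\ln K)$. Above this level, a poor prior costs only a factor $\sqrt{\ln(1/p)}$ over the minimax rate $\sqrt{KT}$. Below it, the term $\sqrt{T/p}$ dominates. For instance, at $p=1/K$ the worst-case regret has order $\sqrt{KT\ln K}$ for large $T$, while dividing the Bayesian bound by $p$ gives $K^{3/2}\sqrt T$.

The instance that forces the term $\sqrt{T/p}$ needs only two arms and two models. It is a linear bandit with $d=2$ and a contextual bandit with a single context. Hence this term is also necessary in Corollaries~\ref{cor:linear} and~\ref{cor:context}. We do not claim that their other terms are optimal.

\section{Mixture Prior}

A continuous prior gives probability zero to every model, so Theorem~\ref{thm:upper} does not apply to it. A user may instead mix several candidate priors in the hope that one of them is correct, as \citet{cuong} proposed for active learning. \citet{hong} analyzed TS when the model is drawn from the whole mixture. The next theorem, proved in Appendix~\ref{app:mixture}, covers a model drawn from a single component. The components may be continuous and may overlap.

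\begin{theorem}\label{thm:mixture}
If $P_0$ is a component of weight $p$ of $P_1$, then
\[
R_T(P_0,P_1)\le3.1\sqrt{KT/p}.
\]
Conversely, for all $K\ge2$, $T\ge1$ and $p\in(0,1/2]$, there is such a pair of priors with Bernoulli rewards and $R_T(P_0,P_1)\ge\frac1{60}\min\{T,\sqrt{KT/p}\}$.
\end{theorem}

Thus, mixing $k$ candidates uniformly multiplies the worst-case guarantee by $\sqrt k$ rather than $k$. Comparing with Theorem~\ref{thm:tight}, a general component can be harder than a point mass of the same weight by a factor of order $\sqrt K$.

\medskip\noindent{\bf Application to Tail Bounds:}
Every prior is a mixture of its own conditional distributions: if $P_1(E)=s>0$, then $P_1(\cdot\mid E)$ is a component of weight $s$. Theorem~\ref{thm:mixture} and the trivial bound $T$ therefore give
\begin{equation}\label{eq:set}
\int_ER_T(\theta,P_1)\,P_1(d\theta)\le\min\big\{Ts,\ 3.1\sqrt{KTs}\big\}.
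\end{equation}
If $E$ is the set of models with regret at least $x\sqrt{KT}$, this implies $xs\le3.1\sqrt s$. We obtain the following.

\begin{corollary}\label{cor:tail}
For any prior $P_1$ and any $x>0$,
\[
P_1\big(\{\theta:R_T(\theta,P_1)\ge x\sqrt{KT}\}\big)\le10/x^2 .
\]
\end{corollary}

Markov's inequality applied to the Bayesian regret gives only $O(1/x)$. For Gaussian process priors, \citet{takeno} obtained a related improvement by bounding the second moment of the regret. Corollary~\ref{cor:tail} holds for every prior and has no logarithmic factor.

\medskip\noindent{\bf Application to R\'enyi Divergence:}
Inequality \eqref{eq:set} also handles true priors whose density $g=dP_0/dP_1$ is unbounded. For $\alpha>1$, let
\[
D_\alpha(P_0\|P_1)=\frac1{\alpha-1}\ln\int g^\alpha\,dP_1 .
\]
Let $W_\alpha(K,T,\rho)$ be the supremum of $R_T(P_0,P_1)$ over all $K$-armed model classes and all priors with $D_\alpha(P_0\|P_1)\le\ln\rho$.

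\begin{theorem}\label{thm:renyi}
Let $\alpha\in(1,\infty)$ with $\alpha\ne2$, and let $\gamma=\min\{1/2,\,1-1/\alpha\}$. For all $K\ge2$, $T\ge1$ and $\rho\ge2$,
\[
W_\alpha(K,T,\rho)=\Theta\Big(T\min\big\{1,(K\rho/T)^\gamma\big\}\Big),
\]
with constants that depend only on $\alpha$.
\end{theorem}

So a bounded divergence of order $\alpha>2$ guarantees regret $O(\sqrt T)$, while for $\alpha<2$ the worst case has order $T^{1/\alpha}$. The proof is in Appendix~\ref{app:renyi}. At $\alpha=2$ it gives the rate with $\gamma=1/2$ up to a logarithmic factor, a gap that we leave open.

\section{Conclusion}

We determined, up to universal constants, the worst-case regret of TS as a function of the horizon, the number of arms, and the prior probability of the true model. This resolves the conjectures of Liu and Li. The same method gave tight bounds for mixture priors and for priors that are close in R\'enyi divergence. Throughout, only the prior was misspecified, and the true reward distributions belonged to the model class.

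\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We state the lemmas for a general component $P_0$ of weight $p$, since Theorem~\ref{thm:mixture} also uses them. Expectations are taken with $\theta\sim P_0$, and $\E_t$ denotes conditioning on $H_t$. Given $H_t$, the sample $\theta_t$ is independent of $\theta$. Let $q_t(a)$ be the conditional probability that $A_t=a$.

For a finite measure $m$ on $\Theta$, let
\[
Z_t(m)=\int\prod_{s<t}\ell_{\theta'}(A_s,Y_s)\,m(d\theta').
\]
Almost surely, $0<pZ_t(P_0)\le Z_t(P_1)<\infty$. If $Z_t(m)>0$, let $\mu_t^m(a)$ be the mean reward of arm $a$ under the normalized posterior of $m$. For $m\le P_1$, define
\[
X_t(m)=\frac{Z_t(m)}{pZ_t(P_0)},\qquad \eps_t^m(a)=\mu_t^m(a)-\mu_t^{P_0}(a),
\]
with $\eps_t^m=0$ if $Z_t(m)=0$. Thus $X_t(m)$ is the posterior odds of $m$ against the true component, and $X_1(m)=m(\Theta)/p$.

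\begin{lemma}\label{lem:step}
For any $m\le P_1$ and $\eta\in[0,1/2]$,
\[
\E_t\big[X_{t+1}(m)^{1-\eta}\big]\le X_t(m)^{1-\eta}\Big(1-\eta\sum_aq_t(a)\,\eps_t^m(a)^2\Big).
\]
\end{lemma}

\begin{proof}
If $Z_t(m)=0$, both sides vanish. Otherwise, condition on $H_t$ and $A_t=a$. Let $f$ and $h$ be the posterior predictive densities of arm $a$ under $P_0$ and $m$, respectively. Then $Y_t$ has density $f$, and $X_{t+1}(m)=X_t(m)h(Y_t)/f(Y_t)$. Since rewards lie in $[0,1]$, the Cauchy--Schwarz inequality gives
\[
\eps_t^m(a)^2\le\Big(\frac12\int|f-h|\Big)^2\le\int(\sqrt f-\sqrt h)^2=2-2\int\sqrt{fh}.
\]
By the weighted AM--GM inequality, $z^{1-\eta}\le2\eta\sqrt z+(1-2\eta)z$ for $z\ge0$. Hence
\[
\int_{f>0}f\,(h/f)^{1-\eta}\le2\eta\int\sqrt{fh}+1-2\eta\le1-\eta\,\eps_t^m(a)^2 .
\]
Averaging over $a\sim q_t$ proves the lemma.
\end{proof}

Let $L_t=X_t(P_1-pP_0)$. The posterior weight of the true component is
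\[
w_t=\frac{pZ_t(P_0)}{Z_t(P_1)}=\frac1{1+L_t}.
\]
Lemma~\ref{lem:step} with $\eta=0$ gives $\E L_t\le L_1=(1-p)/p$. Since $z\mapsto z/(1+z)$ is increasing and concave,
\begin{equation}\label{eq:weight}
\E[1-w_t]\le1-p .
\end{equation}

\begin{lemma}\label{lem:under}
If $P_0(\Theta_a)=1$ for some arm $a$, then $\Ru\le\sqrt{2(1-p)T/p}$.
\end{lemma}

\begin{proof}
Let $m=P_1-pP_0$ and $\eps_t=\eps_t^m(a)$. The posterior of $P_1$ is the mixture of the posteriors of $P_0$ and $m$, with weights $w_t$ and $1-w_t$. This has two consequences:
\[
q_t(a)\ge w_t,\qquad \E_t\big[\mu_\theta(a)-\mu_{\theta_t}(a)\big]=-(1-w_t)\eps_t .
\]
By Lemma~\ref{lem:step} with $\eta=1/2$, we have $\E_t\sqrt{L_{t+1}}\le\sqrt{L_t}\,(1-w_t\eps_t^2/2)$. Taking expectations and telescoping,
\[
\E\sqrt{L_t}\le\sqrt{L_1},\qquad \E\sum_{t=1}^T\sqrt{L_t}\,w_t\eps_t^2\le2\sqrt{L_1}.
\]
Also, $(1-w_t)^2\le1-w_t=w_tL_t$. By Cauchy--Schwarz,
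\[
\Ru\le\E\sum_{t=1}^T\sqrt{w_tL_t}\,|\eps_t|
\le\Big(\E\sum_{t=1}^T\sqrt{L_t}\,w_t\eps_t^2\Big)^{1/2}\Big(\E\sum_{t=1}^T\sqrt{L_t}\Big)^{1/2}
\le\sqrt{2TL_1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:over}
We have $\Ro\le2\sqrt{\beta KT\ln(1+p^{-1/2})}$ with $\beta=1$. If $P_0$ is a point mass, the same holds with $\beta=1-p$.
\end{lemma}

\begin{proof}
Take $m=P_1$ for the first claim and $m=P_1-pP_0$ for the second, so that $m(\Theta)=\beta$. If $\beta=0$, TS always samples the true model and $\Ro=0$. Assume $\beta>0$. Let $m_b$ be the restriction of $m$ to $\Theta_b$, and put
\[
r_{t,b}=\frac{Z_t(m_b)}{Z_t(P_1)}=w_tX_t(m_b),\qquad
\eps_{t,b}=\eps_t^{m_b}(b),\qquad
x_{t,b}=\sqrt{\frac{KX_t(m_b)}{\beta}} .
\]
Note that $r_{t,b}\le q_t(b)$. The sum $s_t=\sum_br_{t,b}$ equals $1$ in the first case and $1-w_t$ in the second. By \eqref{eq:weight}, $\E s_t\le\beta$ in both cases.

A sample from the posterior of $m_b$ leads to arm $b$. In the second case, a sample from the remaining part $pP_0$ is the true model and contributes nothing to $\Ro$. By the conditional independence of $\theta_t$ and $\theta$,
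\begin{equation}\label{eq:over}
\Ro=\E\sum_{t=1}^T\sum_br_{t,b}\,\eps_{t,b}.
\end{equation}

Lemma~\ref{lem:step} with $\eta=1/2$ gives $\E_tx_{t+1,b}\le x_{t,b}(1-r_{t,b}\eps_{t,b}^2/2)$. The function $\ln(1+x)$ lies below its tangent at $x_{t,b}$, so
\[
\E_t\ln(1+x_{t+1,b})\le\ln(1+x_{t,b})-\frac{x_{t,b}}{2(1+x_{t,b})}\,r_{t,b}\,\eps_{t,b}^2 .
\]
Since $\sum_bx_{1,b}^2=K/p$, the average of the $x_{1,b}$ is at most $p^{-1/2}$. Telescoping and using Jensen's inequality,
\begin{equation}\label{eq:first}
\E\sum_{t=1}^T\sum_b\frac{x_{t,b}}{1+x_{t,b}}\,r_{t,b}\,\eps_{t,b}^2
\le2\sum_b\ln(1+x_{1,b})\le2K\ln(1+p^{-1/2}).
\end{equation}

Terms with $x_{t,b}=0$ have $r_{t,b}=0$, and we omit them. For the others, $r_{t,b}/x_{t,b}=\sqrt{\beta w_tr_{t,b}/K}$. Since $w_t\le1$ and $\sum_b\sqrt{r_{t,b}}\le\sqrt{Ks_t}$,
\begin{equation}\label{eq:second}
\E\sum_{t=1}^T\sum_b\frac{1+x_{t,b}}{x_{t,b}}\,r_{t,b}
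\le\sum_{t=1}^T\E\big[s_t+\sqrt{\beta s_t}\,\big]\le2\beta T .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:over} is at most the square root of the product of \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

To prove Theorem~\ref{thm:upper}, take $P_0=\delta_{\theta^*}$. TS samples $\theta^*$ with conditional probability $w_t$ and then has no regret, so \eqref{eq:weight} gives the bound $(1-p)T$. The second bound follows from \eqref{eq:split} and Lemmas~\ref{lem:under} and~\ref{lem:over}. Finally, $\ln(1+z)\le z\ln2$ for $z\ge1$, so
\begin{equation}\label{eq:log}
\ln(1+p^{-1/2})\le(\ln2)/p .
\end{equation}
The bound for $K=2$ follows because $\sqrt2+2\sqrt{2\ln2}<4$.

\subsection{Proof of Corollary \ref{cor:linear}}\label{app:linear}

Let $V_t=I+\sum_{s<t}\phi_{A_s}\phi_{A_s}^\top$ and $\hat v_t=V_t^{-1}\sum_{s<t}Y_s\phi_{A_s}$. Define
\[
r=1+\tfrac12\sqrt{D+2\ln(T/p)},\qquad C_t=\{\theta':\|v_{\theta'}-\hat v_t\|_{V_t}\le r\}.
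\]
The reward noise is conditionally $\frac12$-sub-Gaussian. We use two facts from \citet[Theorem 2 and Lemmas 10 and 11]{abbasi}, which hold for any policy and any true model. First, with probability at least $1-p/T$, the true model belongs to $C_t$ for all $t\le T$. Second, $\sum_{t\le T}\|\phi_{A_t}\|_{V_t^{-1}}^2\le2D$.

If $\theta$ were drawn from $P_1$, then $(H_t,\theta_t)$ and $(H_t,\theta)$ would have the same law, and the event $\theta_t\notin C_t$ would have probability at most $p/T$. Since $P_1\ge p\delta_{\theta^*}$, this event has probability at most $1/T$ under $\theta^*$. When $\theta_t$ and $\theta^*$ both lie in $C_t$,
\[
\mu_{\theta_t}(A_t)-\mu_{\theta^*}(A_t)\le2r\|\phi_{A_t}\|_{V_t^{-1}},
\]
and otherwise the difference is at most $1$. Hence $\Ro\le2+2r\sqrt{2DT}$. Adding Lemma~\ref{lem:under} completes the proof.

\subsection{Proof of Corollary \ref{cor:context}}\label{app:context}

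Take $P_0=\delta_{\theta^*}$, include $c_1,\dots,c_t$ in $H_t$, and evaluate all means in round $t$ at $c_t$. Inequality \eqref{eq:split} and Lemma~\ref{lem:step} are proved one round at a time and remain valid. The proof of Lemma~\ref{lem:under} also remains valid with $a$ replaced by $a(\theta^*,c_t)$, because this arm is determined by $H_t$ and is pulled with probability at least $w_t$. Thus $\Ru\le\sqrt{2T/p}$.

Number the models $1,\dots,N$. Let $X_{t,j}$ and $\eps_{t,j}(a)$ be the quantities of Appendix~\ref{app:upper} for the restriction of $P_1$ to model $j$. Let $\pi_{t,j}$ be the posterior probability of model $j$, which is proportional to $X_{t,j}$. Set
\[
\eta=\frac1{2+\ln N},\qquad S_t=\sum_jX_{t,j}^{1-\eta},\qquad
G_t=\sum_{j,a}\pi_{t,j}\,q_t(a)\,\eps_{t,j}(a)^2 .
\]
By concavity, $\sum_j\pi_{t,j}^{1-\eta}\le N^\eta\le e$. Therefore $X_{t,j}^{1-\eta}/S_t\ge\pi_{t,j}/e$ and $S_1\le e/p$. The true model has $X_{t,j}=1$, so $S_t\ge1$. By Lemma~\ref{lem:step} and Jensen's inequality,
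\[
\E_t\ln S_{t+1}\le\ln S_t+\ln(1-\eta G_t/e)\le\ln S_t-\eta G_t/e .
\]
It follows that $\E\sum_{t\le T}G_t\le(e/\eta)\ln(e/p)$.

We finish with the decoupling argument of \citet{russo16} and \citet{zhang}. Let $I_{t,a}$ be the set of models that select arm $a$ in context $c_t$. Its posterior probability is $q_t(a)$. The conditional expectation of the $t$-th term of $\Ro$ is
\[
\sum_a\sum_{j\in I_{t,a}}\pi_{t,j}\,\eps_{t,j}(a)
\le\sum_a\Big(q_t(a)\sum_j\pi_{t,j}\,\eps_{t,j}(a)^2\Big)^{1/2}\le\sqrt{KG_t}.
\]
By Cauchy--Schwarz, $\Ro\le\sqrt{KT(e/\eta)\ln(e/p)}$, as required.

\subsection{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Write $n=(1-p)T$, $\Lambda=\ln(2/p)$ and $B=B(K,T,p)$. Since $\ln(1+p^{-1/2})\le\Lambda$ and
\[
\sqrt{2n/p}+2\sqrt{nK\Lambda}\le\sqrt{6n(1/p+K\Lambda)},
\]
the upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, fix $\Delta\in(0,1/4]$ and define Bernoulli models $\vartheta_1,\dots,\vartheta_K$. In $\vartheta_1$, arm $1$ has mean $(1+\Delta)/2$ and every other arm has mean $1/2$. For $b\ge2$, model $\vartheta_b$ agrees with $\vartheta_1$ except that arm $b$ has mean $1/2+\Delta$. For each $j$, arm $j$ is best in $\vartheta_j$, and every other arm is worse by at least $\Delta/2$.

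Let $N_b$ be the number of pulls of arm $b$, and let $\E^{(j)}$ denote expectation under $\vartheta_j$. Let $\kl$ be the Bernoulli relative entropy, so that $\kl(1/2,1/2+\Delta)=-\frac12\ln(1-4\Delta^2)\le3\Delta^2$. The chain rule and the data-processing inequality for relative entropy (see \citealp{garivier}) give, for $b\ge2$ and any $[0,1]$-valued function $F$ of $H_{T+1}$,
\begin{equation}\label{eq:kl}
\kl\big(\E^{(1)}F,\ \E^{(b)}F\big)\le3\Delta^2\,\E^{(1)}N_b .
\end{equation}

\begin{lemma}\label{lem:lowerA}
Let $p\le1/2$ and $1\le J\le K-1$. Let $P_0$ be uniform on $\vartheta_2,\dots,\vartheta_{J+1}$, and let $P_1=pP_0+(1-p)\delta_{\vartheta_1}$. For a suitable $\Delta$, we have $R_T(P_0,P_1)\ge\frac1{40}\min\{T,\sqrt{JT/p}\}$.
\end{lemma}

\begin{proof}
Take $\Delta=\min\{\frac14,\frac15\sqrt{J/(pT)}\}$. Apply \eqref{eq:weight} with true model $\vartheta_1$, whose weight is $1-p$. It gives $\E^{(1)}[T-N_1]\le pT$. By symmetry, $\E^{(1)}N_b\le pT/J\le T/2$ for $2\le b\le J+1$. Inequality \eqref{eq:kl} with $F=N_b/T$ and Pinsker's inequality now give
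\[
\Big(\frac{\E^{(b)}N_b-\E^{(1)}N_b}{T}\Big)^2\le\frac{3\Delta^2pT}{2J}\le\frac3{50}<\frac1{16}.
\]
Hence $\E^{(b)}N_b\le3T/4$, and the regret under each such $\vartheta_b$ is at least $\Delta T/8$.
\end{proof}

\begin{lemma}\label{lem:lowerB}
Let $p\in(0,1)$ and $J=K-1$. Let $P_1$ give probability $p$ to $\vartheta_1$ and $(1-p)/J$ to each other model. For a suitable $\Delta$, we have $R_T(\vartheta_1,P_1)\ge\min\{n/32,\ \sqrt{nK\Lambda}/16\}$.
\end{lemma}

\begin{proof}
Take $\Delta=\min\{\frac14,\sqrt{J\Lambda/(2n)}\}$, and let
\[
M=\E^{(1)}[T-N_1],\qquad u=\frac{\E^{(1)}N_1}{T},\qquad v=\frac1J\sum_{b\ge2}\frac{\E^{(b)}N_1}{T}.
\]
When the model is drawn from $P_1$, each sample $\theta_t$ has law $P_1$, so arm $1$ is pulled with probability $p$. Thus $pu+(1-p)v=p$, that is, $v=pM/n$.

Suppose $M<n/4$. Then $u>3/4$ and $v<p/4$, so
\[
\kl(u,v)\ge\kl(3/4,p/4)\ge\tfrac34\ln(3/p)-\tfrac14\ln4\ge\Lambda/2 .
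\]
On the other hand, average \eqref{eq:kl} over $b\ge2$ with $F=N_1/T$. By convexity of $\kl$,
\[
\kl(u,v)\le3\Delta^2M/J<3\Lambda/8,
\]
a contradiction. Therefore $M\ge n/4$, and the regret is $\Delta M/2\ge\Delta n/8$. The claim follows since $J\ge K/2$.
\end{proof}

If $1/p\le3K\Lambda$, then $K\Lambda\ge\frac14(1/p+K\Lambda)$, and Lemma~\ref{lem:lowerB} gives regret at least $B/32$. Otherwise $1/p>6\ln2>2$ and $1/p\ge\frac34(1/p+K\Lambda)$. In that case we use Lemma~\ref{lem:lowerA} with $J=1$, where the true model $\vartheta_2$ has prior probability $p$. It gives regret at least $\frac1{40}\sqrt{3/4}\,B\ge B/50$.

\subsection{Proof of Theorem \ref{thm:mixture}}\label{app:mixture}

Let $\lambda_a=P_0(\Theta_a)$. If $\lambda_a>0$, then $P_0(\cdot\mid\Theta_a)$ is a component of $P_1$ of weight $p\lambda_a$, and it satisfies the hypothesis of Lemma~\ref{lem:under}. The algorithm does not depend on $P_0$, so $\Ru$ is linear in $P_0$. Hence
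\[
\Ru\le\sum_{a:\lambda_a>0}\lambda_a\sqrt{\frac{2T}{p\lambda_a}}
=\sqrt{\frac{2T}p}\sum_a\sqrt{\lambda_a}\le\sqrt{\frac{2KT}p}.
\]
Lemma~\ref{lem:over} and \eqref{eq:log} give $\Ro\le2\sqrt{(\ln2)KT/p}$. The upper bound follows from \eqref{eq:split} because $\sqrt2+2\sqrt{\ln2}<3.1$. The lower bound is Lemma~\ref{lem:lowerA} with $J=K-1\ge K/2$, since $40\sqrt2<60$.

\subsection{Proof of Theorem \ref{thm:renyi}}\label{app:renyi}

Put $\kappa=K\rho/T$. The divergence condition says that $\int g^\alpha\,dP_1\le\rho^{\alpha-1}$.

\emph{Upper bound.} The regret is at most $T$, so assume $\kappa<1$. By Markov's inequality for $g$ and for $g^\alpha$,
\[
P_1(g>\rho z)\le\rho^{-1}\min\{z^{-1},z^{-\alpha}\}\qquad(z>0).
\]
By Tonelli's theorem,
\[
R_T(P_0,P_1)=\rho\int_0^\infty\int_{\{g>\rho z\}}R_T(\theta,P_1)\,P_1(d\theta)\,dz .
\]
Applying \eqref{eq:set} to the inner integral, we obtain
\[
\frac{R_T(P_0,P_1)}{T}\le\int_0^14\sqrt{\kappa/z}\,dz+\int_1^\infty\min\big\{z^{-\alpha},\,4\sqrt\kappa\,z^{-\alpha/2}\big\}\,dz .
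\]
The first integral is $8\sqrt\kappa\le8\kappa^\gamma$. If $\alpha>2$, the second is at most $8\sqrt\kappa/(\alpha-2)$. If $\alpha<2$, split it at $z=\kappa^{-1/\alpha}$, using the second entry of the minimum below this point and the first entry above it. This bounds it by
\[
\Big(\frac8{2-\alpha}+\frac1{\alpha-1}\Big)\kappa^{1-1/\alpha}.
\]
For $\alpha=2$, the same split gives $\sqrt\kappa\,(1+2\ln(1/\kappa))$.

\emph{Lower bound.} The instance of Theorem~\ref{thm:mixture} with $p=1/\rho$ has $g\le\rho$, so it satisfies the divergence condition for every $\alpha$. Its regret is at least $\frac T{60}\min\{1,\sqrt\kappa\}$. This suffices if $\alpha\ge2$ or $\kappa\ge1$.

Now let $\alpha<2$ and $\kappa<1$, so that $\gamma=1-1/\alpha$. Take $p=K/T=\kappa/\rho<1/2$. Theorem~\ref{thm:mixture} provides a prior $P_1$ with a component $U$ of weight $p$ such that $R_T(U,P_1)\ge T/60$. Define
\[
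\tau=(\rho^\gamma-1)p^\gamma=(1-\rho^{-\gamma})\kappa^\gamma\in(0,1),\qquad P_0=(1-\tau)P_1+\tau U .
\]
The density $dU/dP_1$ is at most $1/p$ and integrates to one, so its $L^\alpha(P_1)$ norm is at most $p^{-\gamma}$. By Minkowski's inequality, $\|g\|_{L^\alpha(P_1)}\le1+\tau p^{-\gamma}=\rho^\gamma$, which is the divergence condition. Since regret is non-negative and $\rho\ge2$,
\[
R_T(P_0,P_1)\ge\tau R_T(U,P_1)\ge\frac{1-2^{-\gamma}}{60}\,T\kappa^\gamma .
\]

\end{document}
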